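# A Better-Than-2 Approximation Algorithm for Covering a Rooted Tree by Pairs of Vertical Paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Two-Path Cover problem we are given a rooted tree and a collection of edge-sets with non-negative costs, each the union of two vertical paths. The goal is a cheapest subcollection that covers the tree. Special cases are Tree Augmentation, its directed version, and covering points on a line by pairs of intervals. Paying for the two paths separately gives ratio 2, and the known improvements rely on a special relation between the two paths. We show that no such relation is needed. We give a randomized polynomial time algorithm with expected ratio $2-\delta$ for arbitrary costs and arbitrary trees. Here $\delta>0$ is an absolute constant, which is very small and which we do not compute. The algorithm decomposes solutions into blocks that receive one bit each from their parent, and applies local replacement to a randomly drawn cover.

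## 1 Introduction

A path in a rooted tree is *vertical* if one of its ends is an ancestor of the other. The subject of this paper is the following problem.

> **Two-Path Cover**
> *Instance:* A rooted tree $T=(V,E)$ and a collection $\mathcal S$ of subsets of $E$ with costs $c(S)\ge0$, each given as the union of at most two vertical paths.
> *Objective:* A minimum-cost subcollection of $\mathcal S$ whose union is $E$.

If every set is a single path, the problem is solvable in polynomial time. Splitting every set into two sets of the same cost therefore gives ratio 2. This is the usual 2-approximation for each of the following special cases.

- **Tree Augmentation** [7]. The two paths have the same top vertex.
- **Directed Tree Augmentation** [10]. A link covers a vertical path of arcs directed towards the root and a vertical path of arcs directed away from it. Contracting either kind of arcs gives two trees, which we join at their roots.
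- **Covering by pairs of intervals.** Here $T$ is a path, so every column of the covering matrix has at most two blocks of consecutive ones. This is the unit-demand case of the two-shift scheduling problem of Hochbaum and Levin [8].
- **Hitting axis-parallel segments by weighted points** [11]. After deleting non-minimal segments, a point hits an interval of the segments on its horizontal line and an interval of those on its vertical line.

For Tree Augmentation with arbitrary costs, Cohen and Nutov [4] obtained ratio $1+\ln2$ on trees of constant radius. They stated Zelikovsky's local replacement method for general Set-Cover, and combined it with a decomposition of optimal solutions. Traub and Zenklusen [14] removed the restriction on the radius and then reached $1.5+\varepsilon$. Cohen-Addad, Drygala, Klein and Svensson [5] went below $1.49$, and Alimi, Byrka and Mömke [2] proved that the cut relaxation has integrality gap below 2. All these proofs use the common top vertex of the two paths.

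Neuwohner, Silina and Zlatin [10] gave ratio $1.75+\varepsilon$ for Directed Tree Augmentation with bounded costs. Raman, Sarkar and Yadav [11] gave ratio $1+2/e$ for hitting axis-parallel segments, using the fact that two lines share at most one point. For unions of $t$ intervals the ratio $t$ of [8] can be improved to $O(\log t)$, see [3], but this gives nothing for $t=2$.

To our knowledge, no ratio below 2 was known for unrelated paths, even when $T$ is a path and the costs are uniform. Our result is the following.

**Theorem.** *There is an absolute constant $\delta>0$ such that* Two-Path Cover *admits a randomized polynomial time algorithm whose solution has expected cost at most $(2-\delta)\,\mathsf{opt}$.*

The constant $\delta$ is tiny and the degree of the polynomial is huge, so the Theorem does not improve the ratios below 2 quoted above. It shows that the factor lost by splitting can be beaten in the whole class. In Section 2.8 we observe that the standard relaxation cannot prove this. We also observe that, under the Unique Games Conjecture, vertical paths cannot be replaced by columns of an arbitrary totally unimodular matrix.

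When the paths are unrelated, an optimal solution need not contain a small improving component as in [4]. We instead draw a random cover by single paths that costs about as much as the split solution. Every path in it brings a second path for free. We prove that a constant fraction of the cover can be replaced using these free paths, at most two for each replaced path. The main difficulty is that expensive paths correlate the choices of cheap ones.

We borrow several ideas. Local replacement follows [4]. Cutting a tree into parts with solutions of bounded size is due to Adjiashvili [1]. Top-down sampling from local distributions is used in [5], and independent rounding followed by an exact repair in [11]. The summation over shorter branches in Section 2.2 also appears in [2].

## 2 Proof of the Theorem

### 2.1 Local replacement by partners

We assume that the instance is feasible. We buy the sets of cost zero and contract their edges.

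**Definition 1.** *A* piece *is a non-empty subpath of one of the paths of a set $S$. It remembers $S$ and has cost $c(S)$. For $D\subseteq E$, let $\varphi(D)$ be the minimum cost of a cover of $D$ by pieces, and let $Y=\varphi(E)$.*

Clearly $\mathsf{opt}\le Y\le2\,\mathsf{opt}$. The incidence matrix of edges and vertical paths is a network matrix, and hence totally unimodular [12]. This gives the following.

**Fact 1.** *The value $\varphi(D)$ is computable in polynomial time and equals the minimum cost of a fractional cover of $D$ by pieces. One can compute $y:E\to\mathbb R_{\ge0}$ with $y(E)=Y$ and $y(P)\le c(P)$ for every piece $P$.*

Any cover by pieces can be shrunk to a partition of $E$. Order the pieces by the depth of their top edge, and give every edge to the first piece containing it.

**Definition 2.** *Let $X$ be a partition of $E$ into pieces, some of which have a designated* partner. *A partner is a piece of the same set, and need not be in $X$. A piece $u\in X$ is* replaceable *if there are $Q_1,Q_2$, possibly equal, that are partners of pieces of $X\setminus\{u\}$ and satisfy $\varphi(u\setminus(Q_1\cup Q_2))\le c(u)/2$. Let $R(X)$ be the set of replaceable pieces.*

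**Lemma 1.** *Given $X$, one can find a solution of expected cost at most $c(X)-c(R(X))/16$.*

*Proof.* Mark every piece of $X$ independently with probability $1/2$. Buy the sets of the unmarked pieces, and cover the remaining edges optimally by pieces. What remains of a marked piece $u$ can be covered at cost $c(u)$. If $u$ is replaceable, then with probability at least $1/8$ it is marked while the pieces supplying $Q_1,Q_2$ are not, and we save $c(u)/2$. □

Let $\eta>0$ be a small constant with $1/\eta$ an integer. It is chosen last, and *no constant hidden in $O(\cdot)$ or $\Omega(\cdot)$ depends on it*.

**Assumption 1.** *All costs lie in* bands *$[l_j,L_j]$, $j=1,\dots,J$, where $L_j=\Delta l_j$ and $L_{j+1}=\eta^2l_j$. Here $\Delta$ depends only on $\eta$, and $J$ is polynomial in the input size.*

To achieve this, let $G=\eta^{-2}$ and $q=4G/\eta$. For a residue $r$ modulo $q$, round up to $G^{i+1}$ all costs in the intervals $(G^i,G^{i+1})$ with $i\equiv r$. For some $r$ the optimum grows by a factor of at most $1+\eta/4$, and we try every $r$.

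**Lemma 2.** *There is an absolute constant $\gamma>0$ such that the following holds for every sufficiently small $\eta$. Under Assumption 1, if $Y\ge(2-\eta)\,\mathsf{opt}$, then a randomized polynomial time algorithm outputs a partition $X$ with probability at least $1/2$. Conditioned on this,*
$$\mathbb E\,c(X)\le(1+O(\eta))Y\qquad\text{and}\qquad\mathbb E\,c(R(X))\ge\gamma Y .$$

The Theorem follows by returning the cheaper of the solution of cost $Y$ and the one given by Lemmas 1 and 2. If $Y<(2-\eta)\,\mathsf{opt}$, the first is good enough. Otherwise, for small $\eta$, the expected cost is at most $(1-\gamma/64)Y\le(2-\eta)\,\mathsf{opt}$. Accounting for the rounding of costs, we obtain $\delta=\eta/2$.

Sections 2.2–2.7 prove Lemma 2.

### 2.2 The Decomposition Lemma

Let $U$ be a partition of $E$ into pieces of total cost $Y$. Obtain weights $w$ from $y$ by adding $c(u)$ to the top edge and to the bottom edge of every $u\in U$. Thus $w(E)=3Y$.

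Let $h(e)$ be the largest $w$-weight of a vertical path with top edge $e$. At every inner vertex other than the root, call one child edge with the largest $h$ *heavy*. All other edges are *light*. Following heavy edges down from every light edge partitions $E$, so $\sum_{e\text{ light}}h(e)=w(E)$. Obtain $W$ from $w$ by adding $h(e)$, for every light edge $e$, both to $e$ and to its parent edge, if it has one. Then $W(E)\le9Y$.

Let $H_0=\emptyset$ and $H_j=\{e:h(e)\ge\eta l_j\}$. These are nested subtrees containing the root. A piece of $U$ in band $j$ lies in $H_j$, so $H_J=E$. Let $j(e)$ be the least $j$ with $e\in H_j$.

We define vertex sets $V_0\subseteq\dots\subseteq V_{J+1}=V$, where $V_0$ consists of the root. For $1\le j\le J$, obtain $V_j$ by adding the following to $V_{j-1}$.

(a) The leaves and the branching vertices of $H_{j-1}$.

(b) Process the edges bottom-up. Let $K(e)$ consist of $e$ and the edges below it that can be reached without passing a chosen vertex. If $W(K(e)\cap H_j\setminus H_{j-1})>L_j/\eta$, add both ends of $e$. The sets $K(e)$ for which this happens are disjoint.

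(c) Measure depth in $T$ by $W$, and take a uniformly shifted grid of depths with spacing $L_j/\eta$. Add both ends of every edge that contains a grid point.

**Definition 3.** *The* blocks of level $j$ *are the components of $E$, where two edges are adjacent if they share a vertex outside $V_j$. For such a block $b$, its* spine *is $b\cap H_{j-1}$ and, if $j\le J$, its* core *is $b\cap H_j$. The blocks of levels $1,\dots,J+1$, together with a root block $E$ of level 0, form the* block tree *under inclusion.*

By (a), a spine is a vertical path or is empty. The spines of the children of $b$ partition the core of $b$, and each is contained in the spine of $b$ or disjoint from it. By (b) and (c), a block of level $j$ with more than one edge satisfies
$$W(\text{spine})\le L_j/\eta,\qquad W(\text{core})\le2L_j/\eta. \tag{1}$$

**Definition 4.** *A* configuration *$\kappa_b$ of a block $b$ of level $j\in\{1,\dots,J\}$ consists of a* state *$\sigma_b\in\{0,1\}$, a binary* flag, *and at most $2\Delta/\eta^2$ disjoint pieces of band $j$ in the core of $b$. If $\sigma_b=1$, these pieces avoid the spine. Each piece may name a partner, taken from the other path of its set.*

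*Let $D$ be the union of these pieces, together with the spine if $\sigma_b=1$. The configuration gives state 1 to every child whose spine meets $D$. If the flag is set, it also gives state 1 to every child with a non-empty spine. The other children get state 0. Its* filler *is a fixed cheapest partition into pieces of the edges outside $D$ that lie on spines of children of state 1. Its cost is that of its pieces and its filler.*

The root block has only the empty configuration, which has state 0 and gives state 0 to its children. Blocks of level $J+1$ have only the empty configuration with state 1. There are polynomially many configurations. Fillers are computable by Fact 1, applied to the pieces contained in the set to be partitioned.

Configurations are *consistent* if every block has the state given by its parent, and whenever $Q$ appears with partner $Q'$, the piece $Q'$ appears with partner $Q$. State 1 means that the spine has been covered at earlier levels.

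**Lemma 3 (The Decomposition Lemma).** *If $Y\ge(2-\eta)\,\mathsf{opt}$, then with probability at least $1/2$ the blocks have consistent configurations of total cost at most $(1+C\eta)Y$, in which the fillers and the pieces without partners cost at most $C\eta Y$. Here $C$ is an absolute constant.*

*Proof.* Shrink the paths of an optimal solution to a partition $X$, and make pieces of the same set partners. Then $Y\le c(X)\le2\,\mathsf{opt}\le(1+\eta)Y$, and the pieces without partners cost at most $\eta Y$.

We modify $X$ in three steps, keeping it a partition. A shortened piece keeps its partner, and so does one part of a split piece. All other pieces that we create are *new*. It suffices to show that the new pieces cost $O(\eta)Y$. Indeed, every partition costs at least $Y$, so the pieces that disappear, and their partners, then also cost $O(\eta)Y$.

*Step 1.* For each piece of band $j$, replace its part outside $H_j$ by the intersections of that part with the pieces of $U$. Let $e$ be the top edge of this part. The piece of $U$ containing $e$ costs at most $h(e)$. The others have their top edges in the part, and cost at most $h(e)$ together. As $h(e)<\eta l_j$, the new pieces cost $O(\eta)Y$. Now every piece of band $j$ lies in $H_j$.

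*Step 2.* Split each piece of band $j$ at its inner vertices in $V_j$. A vertex is inner to at most one piece, so a vertex added at level $j$ costs at most $L_j$.

The tree $H_{j-1}$ has one leaf for each light edge with $\eta h(e)\ge L_j$, and no more branching vertices than leaves. Summing a geometric series for each light edge, the vertices in (a) cost at most $4\eta\,w(E)$. Those in (b) cost at most $2\eta W(E)$. A vertex $v$ inside a piece of band $j$ is added by (c), at some level up to $j$, with probability at most $(2\eta/L_j)\sum_{e\ni v}W(e)$. So (c) costs at most $4\eta W(E)$ in expectation.

Hence with probability at least $1/2$ this step costs $O(\eta)Y$. Call $c(P)-y(P)$, measured at this moment, the *slack* of $P$. The total slack is $O(\eta)Y$.

*Step 3.* Process the levels $j=1,\dots,J$ in order. If a block has more than $2\Delta/\eta^2$ pieces of band $j$, set its flag and move these pieces to its filler. Then, whenever a piece $P$ of a later band meets the spine of a child of state 1, move $P\cap H_j$ to the filler. Each move creates a new piece.

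The filler of an unflagged block lies in partly covered spines. Each such spine contains an end edge of a piece of band $j$, and has $W$-weight at most $\eta l_j$ by (1). The core of a flagged block has weight at most $\eta$ times the cost of its pieces. So all fillers together have $W$-weight $O(\eta)Y$.

When $P$ is involved in a move for the first time, $c(P)$ is at most $W(P\cap H_j)$ plus its slack. To see this, note that $P$ passes through no leaf of $H_j$. It can therefore leave $H_j$ only by a light edge $f$, and $h(f)$ is included in the weight of the parent edge of $f$.

If $P$ is later shortened again, at some level $j$, then its top edge is a light edge $f\in H_j$. In this case $c(P)\le L_{j+1}\le h(f)\le W(P\cap H_j)$. Finally, $P$ is moved at its own level at most once, which at most doubles its charge. Thus the fillers cost $O(\eta)Y$. □

### 2.3 Algorithm for Two-Path Cover

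We solve the following linear program of Sherali–Adams type [13]. For every set of at most 30 blocks, it has a probability distribution on their consistent configurations. These distributions agree on common blocks, and the two cost bounds of Lemma 3 hold in expectation. If the program is infeasible, the algorithm fails.

Otherwise, let $\mu$ be a solution. Events always depend on few blocks, and no calculation below involves more than 30 blocks at once. We write $\nu$ for $\mu$, or for $\mu$ conditioned on the configurations of one or two blocks. A family of events $A_i$ is *exclusive* if $\sum_i\mu(A_i\cap F)\le\mu(F)$ for every event $F$. Its *mass* is $\sum_i\mu(A_i)$. Exclusivity is preserved by conditioning and by splitting events.

From now on a piece also records its block, the state of that block, its partner, and whether it belongs to a filler. We identify $P$ with the event that it is used, and put $x(P)=\mu(P)$.

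Fix an edge $e$, and let $b_j$ be its block of level $j$. For $j>j(e)$, the edge is on the spine of $b_j$, and $\sigma_{b_j}=1$ implies $\sigma_{b_{j+1}}=1$. Exactly the first level $j\ge j(e)$ with $\sigma_{b_{j+1}}=1$ has a piece containing $e$. Telescoping gives the following.

**Fact 2.** *For every edge $e$ and event $F$ we have $\sum_{P\ni e}\mu(P\cap F)=\mu(F)$. A piece of level $j$ containing $e$ implies $\sigma_{b_i}=0$ for $j(e)<i\le j$, and $\sigma_{b_i}=1$ for $i>j$.*

For a block $g$ with parent $a$, let $p_\sigma=\nu(\sigma_g=1\mid\sigma_a=\sigma)$. If a state $\sigma$ has probability zero, choose $p_\sigma\in\{0,1\}$ as far as possible from $p_{1-\sigma}$. Define the *noise*
$$s(g)=1-|p_1-p_0| .$$
This is Dobrushin's coefficient [6]. Note that $\min\{p_\sigma,1-p_\sigma\}\le s(g)$ for both states $\sigma$.

The following procedure starts at a block $r$ with a given state and works top-down.

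> **$\mathrm{Sample}_0(\nu)$.** Draw each $\kappa_b$ from $\nu(\cdot\mid\sigma_b)$. All blocks are called *plain*.
>
> **$\mathrm{Sample}_k(\nu)$, $k\ge1$.** Independently label each block $g$ below $r$ *reset* with probability $s(g)/4$ and *record* with probability $s(g)/4$, and otherwise leave it unlabeled. Cut the block tree above every labeled block, obtaining *clusters*.
> - On a cluster whose top is $r$ or is labeled reset, run $\mathrm{Sample}_0(\nu)$. The blocks of these clusters are the *plain* ones.
> - On a cluster whose top is labeled record and has parent $a$, run $\mathrm{Sample}_{k-1}(\nu(\cdot\mid\kappa_a))$.

**Fact 3.** *If the starting state is distributed according to $\nu$, then so is every $\kappa_b$, even given the labels of the outermost call. Every block is plain with probability at least $1/2$.*

The first statement follows by induction on $k$ and on the depth, averaging over $\kappa_a$ in a recorded cluster. The second holds since the last label on the path to a block is equally likely to be reset or record.

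The algorithm runs $\mathrm{Sample}_2(\mu)$ from the root block, and outputs the set $X$ of all drawn pieces, including fillers. This is a partition of $E$, and $\mathbb E\,c(X)\le(1+C\eta)Y$. It remains to bound $\mathbb E\,c(R(X))$.

### 2.4 Good pieces

A *target* $t=(d,\alpha)$ is a block with a state. It is *attained* if $d$ is plain and has state $\alpha$. Let $M(a,\sigma;t)$ be the probability that the two-state Markov chain with transitions $p_\sigma$ goes from state $\sigma$ at $a$ to state $\alpha$ at $d$. Let $m(a,d)$ be the random variable $M(a,\sigma_a;(d,\sigma_d))$. If $a$ is the root block, this is the $\nu$-probability of the state of $d$.

For an ancestor $a$ of $d$, whose child towards $d$ is $g$, put
$$\rho(a,d)=\prod_{z\in(a,d]}\bigl(1-s(z)/2\bigr),\qquad I(a,d)=s(g)\,\rho(g,d),$$
with $\rho(d,d)=1$. We call $I(a,d)$ the *influence* of $a$ on $d$. A subscript specifies $\nu$ when needed.

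The number $\rho(a,d)$ is the probability that $(a,d]$ has no label, and $I(a,d)/2$ is the probability that its last label is at $g$. Hence
$$|M(a,1;t)-M(a,0;t)|\le\rho(a,d),\qquad\sum_aI(a,d)\le2. \tag{2}$$

The next lemma says that a transition which is unlikely for the Markov chain is also unlikely for $\nu$. It relies on there being only two states.

**Lemma 4.** *Fix a block $d$ and $\theta\in(0,1)$. Let $\{A_i\}$ be exclusive, and let $a_i$ be ancestors of $d$. Then $\sum_i\nu(A_i\cap\{m(a_i,d)<\theta\})\le4\sqrt\theta$.*

*Proof.* We show that each target $t=(d,\alpha)$ contributes at most $2\sqrt\theta$. This is clear if $\nu(t)\le2\sqrt\theta$. Otherwise every ancestor of $d$ has a state with $M\ge2\sqrt\theta$, since $\nu(t)$ is an average of its two values.

Call a state *low* if $M<\theta$. If a block has a low state, then so does its child towards $d$. Let $\pi$ be the transition probability from the former low state to the child's other state. The low value of $M$ decreases by at least $\pi\sqrt\theta$ in this step, so these probabilities $\pi$ sum to at most $\sqrt\theta$.

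To pass from a low state at $a_i$ to $t$, some step must go from a low state to a state that is not low. This union bound holds for $\nu$ by telescoping along the path. Summing over $i$ and using exclusivity gives a contribution of at most $\sqrt\theta$. □

We need a similar statement for the blocks of partners, also after conditioning on influential ancestors.

**Definition 5.** *Let $Q$ be a piece of block $b$ whose partner is in block $b'$. A* probe *for $Q$ consists of ancestors $a_1,\dots,a_q$ of $b'$ with $0\le q\le2$, a block $d$ equal to or above $b'$, and a block $g$ equal to or above $d$. Put $\nu_0=\mu$ and $\nu_i=\nu_{i-1}(\cdot\mid\kappa_{a_i})$. The probe* $(\zeta,\theta)$-fails *if all of the following hold:*

- *$I_{\nu_{i-1}}(a_i,b')\ge\zeta$ for $i=1,\dots,q$;*
- *$d=b'$ or $I_{\nu_q}(d,b')\ge\zeta$;*
- *$m_{\nu_q}(g,d)<\theta$.*

*Let $\mathrm{err}_{\zeta,\theta}(Q)=\sum_{\kappa\ni Q}\max\mu(\kappa_b=\kappa\text{ and the probe fails})$, where the maximum is over probes.*

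**Lemma 5.** *For all $\zeta,\varepsilon>0$ there is $\theta>0$ such that, for every edge $e$, the sum of $\mathrm{err}_{\zeta,\theta}(Q)$ over the pieces $Q$ whose partner contains $e$ is at most $\varepsilon$.*

*Proof.* The events $\kappa_b=\kappa$ in this sum are exclusive by Fact 2. Fix a maximizing probe for each. We treat every $q$ separately and argue by induction on $q$, allowing $\nu_0$ to be a conditioned solution $\nu$.

Let $b_j$ be the blocks containing $e$, let $f=j(e)$, and fix $\xi>0$. The events with $b'=b_j$, $j>f$ and $\nu(\sigma_{b_j}=0)<\xi$ have mass at most $\xi$. Discard them.

For the remaining events, all blocks $a$ with $I_\nu(a,b')\ge\zeta$ lie in one list of length at most $K=1+(2+\ln(1/\xi))/\zeta$. Indeed, at most $2/\zeta$ of them are above $b_f$, by (2). For $j>f$, the noise $s(b_{j+1})$ is at most $\nu(\sigma_{b_{j+1}}=1\mid\sigma_{b_j}=0)$, and these numbers sum to at most $\ln(1/\xi)$ over the relevant levels.

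Suppose that $q=0$. If $d=b'=b_j$ with $j>f$, then $m(g,d)\ge\xi$ when $g$ has level greater than $f$, and $m(g,d)\ge\xi\,m(g,b_{f+1})$ otherwise. Apply Lemma 4 to $b_f$, to $b_{f+1}$, and to the blocks in the list. The failing mass is at most $\xi+4(K+2)\sqrt{\theta/\xi}$.

If $q>0$, sum over the at most $K$ choices of $a_1$, condition on $\kappa_{a_1}$, and use induction. In both cases we finish by choosing first $\xi$ and then $\theta$ small. □

Let $\beta>0$ be a small absolute constant with $1/\beta$ an integer. It is determined in Section 2.6. For $k\ge1$, let $\theta_k$ be given by Lemma 5 for $\zeta=2^{-k}$ and $\varepsilon=4^{-k}\beta/10$.

**Definition 6.** *A piece $Q$ is* good *if it has a partner in another block, its state has probability at least $\beta/20$, and $\mathrm{err}_{2^{-k},\theta_k}(Q)\le2^{-k}x(Q)$ for every $k\ge1$.*

By the *weight* of a family of pieces we mean $\sum x(P)c(P)$. A drawn piece whose partner is in its own block is always replaceable. If such pieces have weight at least $\beta Y/4$, then Lemma 2 holds, so assume that they do not.

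At any edge, the pieces whose state has probability less than $\beta/20$ have mass at most $3\beta/20$, by Fact 2. By Lemma 5, the pieces $Q$ violating the last condition satisfy $\sum x(Q)\,y(\text{partner of }Q)\le\beta Y/10$. Also, $\sum_Px(P)(c(P)-y(P))\le C\eta Y$. Consequently, for small $\eta$,
$$\text{the pieces that are not good have weight at most }\beta Y. \tag{3}$$

### 2.5 Proof of Lemma 2

**Definition 7.** *Let $u$ be a good piece of a block $b$ of level $j$. A* certificate *for $u$ is an event $\kappa_d=\kappa$, together with good pieces $Q_1,Q_2\in\kappa$, possibly equal, and an edge $p\in u$, such that*
$$\varphi(u_{<p}\setminus Q_1)\le c(u)/4,\qquad\varphi(u_{\ge p}\setminus Q_2)\le c(u)/4 .$$
*Here $u_{<p}$ is the part of $u$ above $p$, and $u_{\ge p}$ is the rest. The pieces $Q_1,Q_2$ are the* keys, *and the blocks of their partners are the* sources.

*A* certificate family *is an exclusive family of certificates in which every key contains one of two fixed edges, and which has one of two types.*

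*(I) Every certificate has $d=b$, and $\kappa$ has the same state as $u$.*

*(II) For some edge $e\in u$, every certificate has $e\in Q_1=Q_2$, and the level of $d$ is strictly between $j(e)$ and $j$.*

A key is *supplied* if $X$ contains its partner, naming that key as its own partner. We say that $u$ is *served* if the first key of a certificate with edge $p$ and the second key of a certificate with edge $p'$ are supplied, where $p'$ is equal to or above $p$. A served piece of $X$ is replaceable.

**Lemma 6.** *There is an absolute constant $\varepsilon_0>0$ such that the good pieces having a certificate family of mass at least $\varepsilon_0$ have weight at least $Y/2$.*

**Lemma 7.** *Let $u$ be such a piece, and let $t_0$ be the target formed by its block and its state. Then with probability $\Omega(1)$, the target $t_0$ is attained and $u$ is served.*

No source is equal to or below the block of $u$. Hence, given the event in Lemma 7, the piece $u$ is drawn with probability at least $x(u)$. The two lemmas thus give $\mathbb E\,c(R(X))=\Omega(Y)$, which proves Lemma 2. We prove them in the next two sections.

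### 2.6 Proof of Lemma 6

Order the pieces by the depth of their top edge, breaking ties arbitrarily. Divide the good pieces containing an edge $e$ into three groups: those of level greater than $j(e)$, those of level $j(e)$ and state 0, and those of level $j(e)$ and state 1. Let $r(u,e)$ be the mass of the pieces in the group of $u$ that precede or equal $u$. Each of these pieces contains the part of $u$ from its top down to $e$. For all $e$ and $\varepsilon$,
$$\sum_{u\ni e:\ r(u,e)<\varepsilon}x(u)\le3\varepsilon. \tag{4}$$

Define the *defect* of a good piece by $\mathrm{def}(P)=c(P)-y(\{e\in P:r(P,e)\ge\beta\})$, and put $\mathrm{def}(P)=c(P)$ for other pieces. By (3) and (4),
$$\sum_Px(P)\,\mathrm{def}(P)=O(\beta)Y .$$
In this section the hidden constants do not depend on $\beta$. Losing weight $O(\beta)Y$, we consider only good pieces $u$ with $\mathrm{def}(u)\le c(u)/2$.

For $i\ge1$, let $e_i$ be the last edge of $u$ with $r(u,e_i)\ge\beta^i$. Let $u_i$ be the part of $u$ strictly below $e_i$, and let $A_i$ be the set of pieces counted in $r(u,e_i)$. A piece of $A_i$ contains $u\setminus u_i$. It therefore costs at least $c(u)/2$, and its level is not later than that of $u$.

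Consider the following experiment. Choose $i\in\{1,\dots,\beta^{-2}\}$ uniformly, and choose $Q\in A_i$ with probability proportional to $x(Q)$. Then choose the piece $R$ containing $e_{i+1}$ according to $\mu(\cdot\mid Q)$.

By Fact 2, the numbers $\mu(P\mid Q,R)$ form a fractional partition of $E$. Apart from $Q$, its pieces that meet $u$ have their top edge in $u_i$. Let $K$ be the fractional cost of these pieces other than $R$, plus $c(R)$ if $R$ is not good. We claim that
$$\sum_ux(u)\,\mathbb E\min\{K,c(u)\}=O(\beta)Y. \tag{5}$$

Fix $i$. The expectation of $\mu(P\mid Q,R)$ is at most $\beta^{-i}x(P)$. By (4), the pieces with top edge in $u_{i+1}$ therefore contribute at most $3\beta\sum_Px(P)c(P)$. Similarly, the defects of all pieces with top edge in $u_i$ contribute at most $3\sum_Px(P)\mathrm{def}(P)$. This includes $c(R)$ if $R$ is not good.

It remains to bound $c(P)-\mathrm{def}(P)$ for good pieces $P$ with $P\cap u\subseteq u_i\setminus u_{i+1}$. For $e\in u$, consider the vertical paths $Z$ outside $u$ that start at the lower end of $e$, and for which the pieces containing $e$ and $Z$ have mass at least $\beta$. Let $\lambda_u(e)$ be the largest $y(Z)$, or zero if there is no such path. If $e$ is the last edge of $P\cap u$, then the definition of $r$ gives
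$$c(P)-\mathrm{def}(P)\le y(P\cap u)+\lambda_u(e).$$
So the remaining part of $K$ is at most $\sum_{e\in u_i\setminus u_{i+1}}(y(e)+\lambda_u(e))$.

A piece leaves $u$ at most once. Moreover, a piece meeting $u$ either contains the top edge of $u$ or has its own top edge in $u$. Hence
$$\beta\sum_{e\in u}\min\{\lambda_u(e),c(u)\}\le c(u)+\sum_{P:\ \mathrm{top}(P)\in u}x(P)c(P).$$
Multiplied by $x(u)$ and summed over $u$, the right side is $O(Y)$. The sets $u_i\setminus u_{i+1}$ are disjoint, so averaging over the $\beta^{-2}$ values of $i$ proves (5).

Let $b$ be the block of $u$. We say that the experiment *fails* in any of the following cases.

1. $K>c(u)/8$.
2. $R\ne Q$ is good and has an earlier level than $u$.
3. The spine of $b$ contains $e_i$ but not $e_{i+1}$.

Then $\sum_ux(u)c(u)\Pr[\text{failure}]=O(\beta)Y$. For the first case this follows from (5). In the second, $c(u)\le\eta^2c(R)$ and the top edge of $R$ is in $u_i$, so (4) bounds the contribution by $O(\eta^2)Y$. The third case occurs for at most one $i$.

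Now fix $\beta$ so small that the pieces $u$ with failure probability at most $1/2$ have weight at least $Y/2$. For each of them, fix an $i$ for which the successful pairs $(Q,R)$ have mass at least $\beta^i/2$.

Consider a successful pair. By Fact 1, $\varphi(u\setminus(Q\cup R))\le c(u)/8$. Moreover, $\varphi(u\setminus Q)\le c(u)/4$ if $R=Q$, or $R$ is not good, or $R$ is good and has a later level than $u$. In these cases $Q$ serves as both keys.

In the only other case, $R\ne Q$ is a good piece of $b$. Then $Q$ is also a piece of $b$. Otherwise $Q$ would have an earlier level, so $e_i$ would be on the spine of $b$ and $\sigma_b=1$. Then $R$ would avoid the spine, which is the third kind of failure. So we may take $Q_1=Q$ and $Q_2=R$, and let $p$ be the top edge of $R$.

Recall that $Q$ and $u$ are in the same group at $e_i$. If they have the same level, they have the same state, and every configuration of $b$ containing the keys gives a certificate of type (I). We keep one certificate per configuration. If $Q$ has an earlier level, then this level is greater than $j(e_i)$, and the configurations containing $Q$ give certificates of type (II). One of the two families has mass at least $\varepsilon_0=\beta^{\beta^{-2}}/4$. □

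### 2.7 Proof of Lemma 7

Two blocks are *incomparable* if neither lies in the subtree of the other. They are *$\zeta$-tied* if, in addition, their least common ancestor (lca) has influence at least $\zeta$ on both. We first show that blocks which are not tied can be brought into prescribed states simultaneously. Tied blocks will be handled by record labels.

**Lemma 8.** *Run $\mathrm{Sample}_k(\nu)$ from a block $r$ in state $\sigma_r$.*

*(i) For every $\theta>0$ there are $\zeta,\gamma_1>0$ with the following property. Take at most three targets in the subtree of $r$, whose blocks are pairwise incomparable and not $\zeta$-tied. Suppose that $M(r,\sigma_r;t)\ge\theta$ for each of them. Suppose also that every lca $a$ of two of them has a state $\tau$ with $M(a,\tau;t)\ge\theta$ for all the targets $t$ below $a$. Then all the targets are attained with probability at least $\gamma_1$.*

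*(ii) If $t=(d,\alpha)$ and $\rho(g,d)\le\nu(t)/8$, then $t$ is attained with probability at least $\nu(t)^2/32$, whatever the outcome at $g$ and its ancestors.*

*Proof.* (i) First let $k=0$. Fix a state at an lca $a$. We claim that the probability of attaining all targets below $a$ equals, up to $O(\zeta)$, the product of these probabilities for its branches.

Given $\kappa_a$, the branches are independent. The branch through a child $g$ depends on $\kappa_a$ only through $\sigma_g$, which takes its likelier value with probability at least $1-s(g)$. If this branch has one target, in block $d$, then by (2) its success probability differs from a constant by at most $I(a,d)$ in expectation. If it has targets in $d$ and $d'$, the claim at their own lca gives the bound $I(a,d)+I(a,d')+O(\zeta)$. In all branches but at most one, these influences are less than $\zeta$. The claim follows.

Now suppose that every branch of $a$ succeeds with probability at least $\theta$, both from $(a,\tau)$ and from some state of an ancestor. Start from the latter. Either $a$ gets state $\tau$ with probability at least $\theta/2$, or it gets the other state with probability at least $1/2$ and that state gives every branch probability at least $\theta/2$. So all branches succeed with probability at least $(\theta/2)^4-O(\zeta)$. Apply this at the lower lca and then, with a smaller $\theta$, at the upper one. For small $\zeta$, this gives a positive lower bound $\gamma_0$ depending only on $\theta$.

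Next let $k\ge1$, and put $\varepsilon=\gamma_0/20$. The paths from $r$ to the targets consist of at most five segments between $r$, lcas and targets. On a segment with lower end $d$, let $z$ be the lowest block with $\rho(z,d)<\varepsilon$, or the upper end if there is none. Require that $z$ is plain and that $(z,d]$ has no record label. This has probability at least $\varepsilon/4$.

These requirements are increasing in the independent labels, ordered as record, none, reset. By Harris's inequality they all hold with probability at least $(\varepsilon/4)^5$. Given such labels, all segment ends are plain. By (2), the transition probabilities along each segment are within $\varepsilon$ of those for $k=0$. So the targets are attained with conditional probability at least $\gamma_0/2$.

(ii) Let $z$ be the lowest block on the path to $d$ with $\rho(z,d)<\nu(t)/2$. Then $\rho(z,d)\ge\nu(t)/4$ and $\rho(g,z)\le1/2$. By (2), both states of $z$ have $M\ge\nu(t)/2$, which settles $k=0$. For $k\ge1$, the segment $(g,z]$ has a last label, equal to reset, with probability at least $1/4$. Independently, $(z,d]$ has no label with probability at least $\nu(t)/4$. □

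We also use the following form of the second moment method.

**Fact 4.** *Let $Z_1,Z_2,\ldots\in[0,1]$ be revealed in order, with $\mathbb E[Z_i\mid\text{past}]\le q_i$ for fixed numbers $q_i$ of sum $O(1)$. Let $0\le Z\le\sum_iZ_i$, and let $A$ be an event with $\mathbb E[Z\,1_A]=\Omega(1)$. Then with probability $\Omega(1)$, the event $A$ occurs and $Z=\Omega(1)$.*

Indeed, $\mathbb EZ^2\le\sum q_i+(\sum q_i)^2$, and the Cauchy–Schwarz inequality applies.

Fix $u$, its block $b$, and its certificate family. From now on $b_1,b_2$ denote the sources of a certificate. We freely split certificates according to the configurations of a few more blocks. In particular, every certificate specifies targets $t_1,t_2$ at its s. The following principle is used repeatedly.

> **(★)** Suppose that we are given a subfamily of mass $\Omega(1)$, a constant $\zeta$, and $O(1)$ probes for the keys of each original certificate. Then there is a constant $\theta>0$ such that, after discarding at most half of the mass, none of these probes $(\zeta,\theta)$-fails. We can also ensure $m_\mu(g,d)\ge\theta$ for a fixed block $d$ and ancestors $g$ depending on the certificate.

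The first part holds because the keys are good and have total mass at most 2. The second part is Lemma 4. The constant $\theta$ depends only on $\zeta$ and on the lower bound for the mass.

In a family of type (I), (★) gives $M(g,\sigma_g;t_0)\ge\theta$. In a family of type (II), it gives the same for ancestors $g$ of $b$ whose level is at most that of the key. If the level of $g$ exceeds $j(e)$, then $\sigma_g=0$ and $M(g,0;t_0)\ge\mu(t_0)$. Otherwise $M(g,\sigma_g;t_0)\ge m(g,d)\,\mu(t_0)$, where $d$ is the block of $e$ of level $j(e)+1$.

**Lemma 9 (One key).** *Fix $i\in\{1,2\}$, a block $r$ with a state $\sigma_r$, and a target $t=(d,\alpha)$ in its subtree. Consider a subfamily of mass $\Omega(1)$ whose certificates imply $\sigma_r$, and whose sources $b_i$ are below $r$ and incomparable with $d$. Suppose that these certificates imply $t$, or that they have type (II) and $t=t_0$. Then with probability $\Omega(1)$, $\mathrm{Sample}_2(\mu)$ started from $(r,\sigma_r)$ attains $t$ and supplies the $i$-th key of one of them.*

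*Proof.* Let $a$ be the lca of $d$ and $b_i$. By (★), we may assume that $\mu(t_i)\ge\theta$. We may also assume that $M\ge\theta$ for both $t$ and $t_i$ from the prescribed states at $r$, at $a$, and at the corresponding child of $a$. Take $\zeta$ from Lemma 8.

Suppose that $d$ and $b_i$ are not $\zeta$-tied for at least half of the mass. For each such certificate, $t$ and $t_i$ are attained together with probability $\Omega(1)$. Let $Z$ count the sources that attain one of these targets $t_i$ and supply a key. By exclusivity, the conditional probability that a source does so is at least the mass of the certificates with that target. Hence $\mathbb E[Z\,1_{t\text{ attained}}]=\Omega(1)$. The conditional probabilities are at most $1/\theta$ times the corresponding probabilities under $\mu$, which sum to at most 2. Fact 4 applies.

Otherwise, by (2), we can fix $a$ and its state $\tau$ and keep a mass $\Omega(1)$ of tied certificates. By (★), we may assume that $M(r,\sigma_r;(a,\tau))$ and $\mu(t_i\mid\kappa_a)$ are $\Omega(1)$. So $(a,\tau)$ is attained with probability $\Omega(1)$. Each configuration $\kappa_a$ with this state is then drawn with probability at least $\mu(\kappa_a)$.

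Consequently, with probability $\Omega(1)$ the certificates have mass $\Omega(1)$ under $\nu=\mu(\cdot\mid\kappa_a)$. Given this, $t$ is attained with probability $\Omega(1)$, since the child of $a$ towards $d$ is plain with probability at least $3/4$.

Independently, with probability $I(a,b_i)/4$, the child of $a$ towards $b_i$ is labeled record and $b_i$ lies in its cluster. By Fact 3, the inner call then attains $t_i$ with probability at least $\nu(t_i)/2$. We conclude by Fact 4 as before, with $\nu$ in place of $\mu$. □

Lemma 9 proves Lemma 7 for families of type (II). From now on the family has type (I), so $b,b_1,b_2$ have the same level.

**Lemma 10 (Two keys).** *Let $\theta,\theta'>0$ be constants. Let $\zeta$ be sufficiently small in terms of $\theta$, and let $\zeta'$ be sufficiently small in terms of $\theta,\zeta,\theta'$. Run $\mathrm{Sample}_k(\nu)$, $k\ge1$, from $(r,\sigma_r)$. Consider a subfamily of $\nu$-mass $\Omega(1)$ whose certificates imply $\sigma_r$, have $b,b_1,b_2$ below $r$, and satisfy the following with respect to $\nu$.*

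*(a) $m(g,d)\ge\theta$ for $d\in\{b,b_1,b_2\}$ and for every ancestor $g$ of $d$ among the root block, $r$, the lcas of these three blocks, and the children of these lcas.*

*(b) If $b_1,b_2$ are $\zeta$-tied with lca $a$, then $m(g,a)\ge\theta'$ for those blocks $g$ that are above $a$, and $\nu(t_i\mid\kappa_a)\ge\theta'$ for $i=1,2$.*

*(c) Neither source is $\zeta'$-tied to $b$.*

*Then with probability $\Omega(1)$, the target $t_0$ is attained and $u$ is served. If the conditions concerning $b$ are dropped, $u$ is still served with probability $\Omega(1)$.*

*Proof.* We give the certificates $A$ random weights $\lambda(A)$, determined before the configurations of the sources are drawn. We show that with probability $\Omega(1)$, $t_0$ is attained and $\sum\lambda(A)=\Omega(1)$. For the last statement of the lemma, omit $t_0$ throughout.

Suppose first that the sources are not $\zeta$-tied for at least half of the mass, and keep only these certificates. Put $\lambda(A)=\nu(A)$ if $t_1,t_2$ are attained, and $\lambda(A)=0$ otherwise. The assertion follows from Lemma 8(i), since $\sum\lambda(A)\le1$.

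Otherwise keep only the tied certificates. Put $\lambda(A)=\nu(A\mid\kappa_a)$ if the following hold, and $\lambda(A)=0$ if not.

- The block $a$ is plain and has the configuration prescribed by $A$.
- Both sources lie in recorded clusters whose tops are children of $a$.
- The inner calls attain $t_1$ and $t_2$.

Let $\tau$ be the prescribed state of $a$. As in Lemma 9, given that $(a,\tau)$ is attained, these conditions hold with probability $\Omega(\nu(\kappa_a))$. Attaining $(a,\tau)$ and $t_0$ loses only a constant factor, as we check in three cases.

- *The block $b$ is not below $a$.* Let $g$ be the lca of $b$ and $a$. Since $\rho(a,b_1)\ge\zeta/2$, we have $I(g,a)\le2I(g,b_1)/\zeta$. By (c), $a$ and $b$ are not $(2\zeta'/\zeta)$-tied. Lemma 8(i) applies to $(a,\tau)$ and $t_0$.
- *The block $b$ is in a third branch of $a$.* Given $\kappa_a$, this branch is independent of the other two. Lemma 8(i) applies from its top block, by (a).
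- *The block $b$ is in the branch of one source, say $b_1$.* Condition (c) for $b_2$ gives $I(a,b)<\zeta'$. Since $I(a,b_1)\ge\zeta$, the lca $g$ of $b$ and $b_1$ has $\rho(g,b)<\zeta'/\zeta$. Lemma 8(ii) applies.

Thus $\mathbb E[\sum\lambda(A)\,1_{t_0\text{ attained}}]=\Omega(1)$. For a block $a$, let $Z_a$ be the $\nu(\cdot\mid\kappa_a)$-mass of the certificates with lca $a$ if $a$ is plain, and zero otherwise. Then $Z_a\le1$. By (b), its conditional expectation is at most $1/\theta'$ times the $\nu$-mass of these certificates. Fact 4 gives the assertion.

Now condition on everything that precedes the configurations of the sources. These configurations are independent. By exclusivity, if a set of certificates has a common $i$-th source, this source supplies one of their $i$-th keys with probability at least their total weight. If $b_1=b_2$, the same holds for supplying both keys of a certificate.

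So if certificates with $b_1=b_2$ carry half of the weight, $u$ is served with probability $\Omega(1)$. Otherwise, color the blocks so that a constant fraction of the weight has $b_1$ red and $b_2$ blue. Let $p^*$ be a weighted median of the edges $p$ of these certificates. With probability $\Omega(1)$, a red block supplies a first key with $p$ equal to or below $p^*$. Independently, with probability $\Omega(1)$, a blue block supplies a second key with $p$ equal to or above $p^*$. □

*Proof of Lemma 7 for type (I).* Take $\nu=\mu$ and let $r$ be the root block. Choose $\theta,\zeta,\theta',\zeta'$ in this order, using (★) to ensure (a) and (b). If (c) holds for half of the remaining mass, Lemma 10 applies.

Otherwise one of the sources, by symmetry $b_1$, is $\zeta'$-tied to $b$ for a mass $\Omega(1)$. By (2), we can fix their lca $a$ and its state $\tau$. Let $a^+$ be the child of $a$ towards $b$, and fix its state as well. The other children of $a$ are its *side children*. By Fact 3, $(a,\tau)$ is attained with probability $\Omega(1)$.

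Given a subfamily, take a weighted median $p^*$ of its edges $p$. Its *first half* consists of the certificates with $p$ equal to or below $p^*$, and its *second half* of those with $p$ equal to or above $p^*$. A first key from the first half and a second key from the second half serve $u$.

Let $\zeta''>0$ be a constant, chosen sufficiently small for Case 2. We restrict the family to one of the following three cases that has at least a third of the mass.

**Case 1: $b_2$ is not in the subtree of a side child.** For at least half of the mass, and for one block $g\in\{a,a^+\}$, one fixed source is in the subtree of $g$ and the other is not. Form the two halves of this subfamily. Apply Lemma 9 to the outer source in its half, starting at the root block, with $g$ and its state as the target. Then apply Lemma 9 to the inner source in its half, starting at $g$, with target $t_0$. Given that $g$ is plain and has the prescribed state, its subtree is independent of the rest. So the two probabilities multiply.

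**Case 2: $b_2$ is in the subtree of a side child $g$, and $I(a,b_2)<\zeta''$.** By (★), we may assume that $\mu(t_2)$ and $M(a,\tau;t_2)$ are at least a constant $\theta''$. Form the two halves, and condition on attaining $(a,\tau)$. By Lemma 9, with probability $\gamma_2=\Omega(1)$, the target $t_0$ is attained and a first key of the first half is supplied. Neither $\theta''$ nor $\gamma_2$ depends on $\zeta''$.

This event is determined by the union $N$ of the paths from $a$ to $b$ and to the first sources. Reveal the outcome on $N$, and the labels and states of the children of $a$. Every block $d\in N\setminus\{a\}$ has $I(a,d)\ge\zeta'$. For a certificate in the second half there are two possibilities.

- $\rho(g,b_2)<\sqrt{\zeta''}$. The last block $d$ of $N\cup\{g\}$ on the path to $b_2$ has $\rho(d,b_2)\le\sqrt{\zeta''}/\zeta'$. By Lemma 8(ii), $t_2$ is attained with conditional probability $\Omega(1)$.
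- $s(g)<\sqrt{\zeta''}$. Then $g\notin N$. Call the certificate *spoiled* if $g$ is labeled or does not have its likelier state given $\tau$. This has probability at most $2\sqrt{\zeta''}$. If it is not spoiled, $g$ is plain and $M(g,\sigma_g;t_2)\ge\theta''-\sqrt{\zeta''}$. By Lemma 8(i), $t_2$ is attained with conditional probability $\Omega(1)$.

For small $\zeta''$, the probability that half of the mass of the second half is spoiled is less than $\gamma_2/2$. When this does not happen, Fact 4 applies as in Lemma 9. A second key of the second half is thus supplied with conditional probability $\Omega(1)$.

**Case 3: $b_2$ is in the subtree of a side child, and $I(a,b_2)\ge\zeta''$.** Now $a$ has constant influence on both sources, so we can use (★) with probes that first condition on $\kappa_a$. With new constants, we may assume that the conditions on the sources in Lemma 10(a),(b) hold for $\nu=\mu(\cdot\mid\kappa_a)$ and $r=a$.

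With probability $\Omega(1)$, the target $(a,\tau)$ is attained and the certificates have $\nu$-mass $\Omega(1)$. Say that a certificate *survives* if both its sources lie in recorded clusters whose tops are children of $a$. Each certificate survives with probability at least $\zeta'\zeta''/16$. So with probability $\Omega(1)$, the surviving mass is $\Omega(1)$.

On these clusters the process has the same law as $\mathrm{Sample}_1(\nu)$ started at $a$. Labels of the latter at the children of $a$ have no effect, because $\kappa_a$ is constant under $\nu$. By the last statement of Lemma 10, $u$ is served with conditional probability $\Omega(1)$. Independently, $a^+$ is plain with probability at least $3/4$. By (a) for $\mu$ and Lemma 8(i), $t_0$ is then attained with probability $\Omega(1)$. □

None of the constants in Lemmas 4–10 depends on $\eta$, on $\Delta$, or on the number of levels. This completes the proof of Lemma 2 and of the Theorem.

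### 2.8 Two examples

**The standard relaxation has integrality gap 2.** Let $T$ be a path with $n\ge2$ edges, and let $\mathcal S$ consist of the complements of the single edges, with unit costs. Each set is a union of at most two intervals. Giving every set the value $1/(n-1)$ is a fractional cover of cost $n/(n-1)$, while an integral cover needs two sets. So, in contrast to Tree Augmentation [2], the Theorem does not hold relative to the standard relaxation.

**Total unimodularity is not enough.** Orient a graph arbitrarily, and split the star of every vertex into its entering edges and its leaving edges. These half-stars are the columns of the edge-vertex incidence matrix of a bipartite graph, which is totally unimodular. Vertex Cover is therefore a covering problem whose sets are unions of two columns of a totally unimodular matrix. Under the Unique Games Conjecture, it is NP-hard to approximate within any constant below 2 [9].
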